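# A LINEAR-TIME ALGORITHM OF OPTIMAL ORDER FOR ALMOST $L^1$-MINIMIZERS OF SMOOTH CONVEX HAMILTON-JACOBI EQUATIONS OF EIKONAL TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for the homogeneous Dirichlet problem $H(x,u,Du)=0$ in a bounded $\mathcal C^{r+1}$ domain of $\mathbb R^d$, for any $d\ge1$ and $r\ge2$. The Hamiltonian is of class $\mathcal C^r$, convex and coercive in the gradient, and uniformly negative at zero gradient. On a quasi-uniform simplicial mesh of size $h$ with $N$ vertices, $\mathcal O(N)$ operations on real numbers produce a piecewise linear almost minimizer of an $L^1$ functional, which in one dimension is that of Guermond and Popov. The nodal error is $\mathcal O(h^r)$, kinks included. The algorithm also yields a uniformly semiconcave approximation whose maximum error and $L^1$ residual are both $\mathcal O(h^r)$. No deterministic method using $\mathcal O(N)$ values of $H$ improves either of these last two rates on this class of problems.

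**Key words.** Finite elements, $L^1$-minimization, viscosity solution, HJ equation, characteristics, optimal complexity.

**AMS subject classifications.** 65N30, 65N15, 65Y20, 49L25, 35F21.

## 1. Introduction

The subject of this paper is the cost of computing accurate almost minimizers of the $L^1$ residual of stationary Hamilton-Jacobi equations in several space dimensions.

The minimization of residuals in $L^1$ goes back to Lavery [17]. Guermond and Popov [11, 12] added an entropy that penalizes convex kinks and proved convergence to the viscosity solution in one and two dimensions. In [13, Thm. 4.6] they showed that an almost minimizer can be computed in $\mathcal O(N)$ operations for a class of one-dimensional equations $u+F(u')=g$. That theorem gives no rate of convergence. Its authors report second order in $L^1$ numerically and expect an extension to two dimensions.

We obtain linear complexity in every dimension, together with error estimates of arbitrarily high order. The Hamiltonian $H(x,u,Du)$ is of class $\mathcal C^r$, $r\ge2$, convex and coercive in $Du$, and uniformly negative at $Du=0$. The boundary is of class $\mathcal C^{r+1}$. We need neither strict convexity nor any assumption on the set of kinks. The algorithm returns two functions:

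- a piecewise linear almost minimizer, with error $\mathcal O(h^r)$ at the vertices, $\mathcal O(h^2)$ in $L^1$, and $\mathcal O(h)$ in $W^{1,1}$;
- a uniformly semiconcave function whose maximum error and $L^1$ residual are $\mathcal O(h^r)$.

The last two rates match a lower bound. The optimal deterministic cost of accuracy $\varepsilon$ is therefore of order $\varepsilon^{-d/r}$, in the real-number model.

Linear or quasi-linear complexity is known for monotone schemes. See Tsitsiklis [24] and Sethian [22] for causal schemes, and Mirebeau and Mouheb [18] for non-causal ones. The proven order of such schemes is $\frac12$ in general and $1$ under semiconcavity assumptions [1]. The residual minimization of [6] also rests on monotone schemes. Higher order is proved for one-dimensional eikonal equations in [19] and observed for jet marching in [20]. We know of no earlier method in dimension $d\ge2$ that is proved to have arbitrary order in the maximum norm, across kinks and caustics, at linear cost.

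Several ingredients are borrowed. Tracing rays and keeping the first arrival is classical [9], as is propagating Taylor polynomials along a flow [5]. Envelopes of paraboloids are standard for semiconcave functions [7] and in max-plus methods, where $N$ paraboloids give in general no better than $N^{-2/d}$ [10]; see [15] for smoothed minima. Attaching a quadratic to each ray in order to pass caustics is the idea behind Gaussian beams [21]. Yomdin [26] observed that extrema of smooth families are well approximated by extrema of piecewise polynomial families.

Our analysis adds three facts. The envelope has order $r$ although the rays have only order $r-1$. Minimizing along the rays makes the residual of order $r$. Finally, caustics affect too few vertices to spoil the linear cost.

Section 2 sets up the problem and section 3 presents the algorithm. Section 4 contains the analysis and ends with the main result, Theorem 4.8. Section 5 proves the lower bound, justifies the entropy, and treats the Lipschitz data allowed in [13] when $d=1$. Section 6 lists the limitations.

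## 2. The problem setting

### 2.1. The continuous problem

Let $r\ge2$ be an integer and let $\Omega\subset\mathbb R^d$ be a bounded domain of class $\mathcal C^{r+1}$, with inward unit normal $\nu$. We look for a viscosity solution $u\in\mathcal C^0(\overline\Omega)$ of
$$H(x,u,Du)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2.1}$$
We assume that $H(x,z,q)$ satisfies, for some $\mu,R>0$,
$$H\in\mathcal C^r,\text{ with derivatives of order}\le r\text{ bounded on }\mathbb R^d\times\mathbb R\times B\text{ for each ball }B, \tag{2.2}$$
$$q\mapsto H(x,z,q)\text{ is convex}, \tag{2.3}$$
$$H(x,z,0)\le-\mu,\qquad H(x,z,q)>0\ \text{ if }|q|\ge R. \tag{2.4}$$
For a unit vector $e$, the function $t\mapsto H(x,z,te)$ then has exactly one positive root $m<R$, and convexity gives
$$(t-m)H(x,z,te)\ge\frac\mu R(t-m)^2,\qquad t\ge0. \tag{2.5}$$

REMARK 2.1. The eikonal equation $|Du|=n(x)>0$ corresponds to $H=|q|^2-n^2$. Since only the values of $H$ along the graph of $u$ matter, the hypotheses can often be enforced by truncation. Consider $u+F(Du)=g$ with $F$ convex and coercive, $F(0)=0$, and $F,g$ of class $\mathcal C^r$. If $g-u>0$ on $\overline\Omega$, take $H=F(q)-\chi(g(x)-z)$, where $\chi$ is smooth, positive, nondecreasing, constant near $\pm\infty$, and equal to the identity near the range of $g-u$. The conditions (4.5)–(4.6) of [13] serve to keep $g-u$ positive; see Lemma 4.1(ii) there.

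We use the following standard facts [2, Ch. II], [3]. Continuous viscosity subsolutions are locally $R$-Lipschitz. A Lipschitz function $w$ is a subsolution if and only if $H(x,w,Dw)\le0$ a.e. In that case
$$H(x,w(x),D\varphi(x))\le0\quad\text{if }\varphi\in\mathcal C^1\text{ and }w-\varphi\text{ has a local maximum or minimum at }x. \tag{2.6}$$
By Perron's method [14], the supremum of the subsolutions vanishing on $\partial\Omega$ solves (2.1). Every solution satisfies $0\le u\le M:=R\operatorname{diam}\Omega$, since a negative minimum would contradict (2.4). Uniqueness is part of Lemma 4.4.

### 2.2. The discrete problem

Let $\{\mathcal T_h\}$ be conforming simplicial meshes of polyhedral domains $\Omega_h$. Each simplex has diameter at most $h$ and contains a ball of radius $c_mh$. The vertices lie in $\overline\Omega$, those on $\partial\Omega_h$ lie on $\partial\Omega$, and the symmetric difference of $\Omega_h$ and $\Omega$ is within distance $h$ of $\partial\Omega$. The number $N$ of vertices is thus of order $h^{-d}$. Let $W_h$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega_h$.

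Write $\partial_ev$ for the one-sided derivative in the direction $e$. For $v\in W_h$ and an interior vertex $x_i$, set
$$E_i(v)=\max_{|e|=1}\big(\partial_ev(x_i)+\partial_{-e}v(x_i)\big)_+.$$
Given $p>1$, define
$$J(v)=\int_{\Omega_h}|H(x,v,Dv)|\,dx+h^{d+1-p}\sum_iE_i(v)^p. \tag{2.7}$$
Following [13], we call a family of functions in $W_h$ a *sequence of almost minimizers* if $J\le ch$ along it. Throughout, $c$ denotes positive constants independent of $h$.

REMARK 2.2. For $d=1$, $E_i(v)$ is the positive part of the jump of $v'$, and (2.7) is the functional (2.10) of [13]. For $d=2$ it differs from that of [12], which uses jumps across edges. We use vertices because the interpolant of a concave function need not be concave across faces [8]. Proposition 5.2 shows that (2.7) still selects the viscosity solution when $p>d$ and $H$ is nondecreasing in $z$.

The following operations have unit cost: real arithmetic, comparison, integer part, memory access, and evaluation of $H$, of $\nu$, and of the charts of a fixed finite $\mathcal C^{r+1}$ atlas of $\partial\Omega$.

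## 3. The algorithm

### 3.1. Characteristics and paraboloids

For $\gamma=(X,Z,P)\in\mathbb R^{2d+1}$, the characteristic system is
$$\gamma'=V(\gamma):=(H_q,\ P\cdot H_q-H,\ -H_x-H_zP). \tag{3.1}$$
Along its solutions $H'=-H_zH$, so the set $\{H=0\}$ is invariant. On this set $|P|<R$, and convexity gives $Z'=P\cdot H_q\ge\mu$.

For $y\in\partial\Omega$, let $m(y)$ be the positive root of $H(y,0,m\nu(y))=0$. By (2.5) and the implicit function theorem, $m\in\mathcal C^r$. Let $\gamma(y,s)$ solve (3.1) with $\gamma(y,0)=(y,0,m(y)\nu(y))$. These curves take the place of the two extremal positive solutions of [13]. We follow them up to time $T:=(M+1)/\mu$. After increasing $h$ slightly, we may suppose that $T/h$ is an integer.

To a point $\gamma$ and a number $\lambda$ we attach the paraboloid
$$\Phi_\lambda(x;\gamma)=Z+P\cdot(x-X)+\tfrac\lambda2|x-X|^2.$$

### 3.2. Description of the algorithm

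There are two parameters, $\Lambda$ and $\kappa$. They must exceed thresholds fixed in Lemmas 4.4 and 4.7, which depend only on $d$, $r$, $\Omega$ with its atlas, and the bounds in (2.2) and (2.4).

#### 3.2.1. Description of Algorithm 1

Cover $\partial\Omega$ by $\mathcal O(h^{1-d})$ patches $\eta\mapsto y(\eta)$, $\eta\in[-h,h]^{d-1}$, obtained by translating the variable in the charts. If $d=1$, the patches are the two endpoints and $\eta$ is absent.

> **Algorithm 1** (Initialization). For each patch:
>
> 1. Let $G^0(\eta)$ be the Lagrange interpolant of total degree $r-1$ of $\gamma(y(\eta),0)$ at the nodes $h\alpha/(r-1)$, $\alpha\in\mathbb N^{d-1}$, $|\alpha|\le r-1$. The values of $m$ are computed to accuracy $h^r$ by bisection.
> 2. For $j=0,\dots,T/h-1$:
>    - (a) Let $H^j$ be the interpolant of $H$ of total degree $r-1$ at the nodes $G^j(0)+h\alpha$, $\alpha\in\mathbb N^{2d+1}$, $|\alpha|\le r-1$. Let $V^j$ be its field (3.1).
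>    - (b) Let $\Gamma^j(\eta,\sigma)$ be the Taylor polynomial of total degree $r$, at the origin, of the solution of $\partial_\sigma\Gamma=V^j(\Gamma)$, $\Gamma(\eta,0)=G^j(\eta)$.
>    - (c) Set $G^{j+1}(\eta)=\Gamma^j(\eta,h)$.

Step (b) amounts to $r$ truncated Picard iterations on polynomials of bounded degree. The total cost is $\mathcal O(h^{1-d}|\log h|+h^{-d})=\mathcal O(N)$.

Let $\Xi$ be the disjoint union, over the patches, of the sets $[-h,h]^{d-1}\times[0,T]$. It consists of $\mathcal O(N)$ *cells* $Q=[-h,h]^{d-1}\times[jh,(j+1)h]$, with centers $\xi_Q$. For $\xi=(\eta,s)\in Q$ we write
$$\gamma(\xi)=\gamma(y(\eta),s),\qquad \gamma_h(\xi)=(X_h,Z_h,P_h)(\xi)=\Gamma^j(\eta,s-jh).$$
The function $\gamma_h$ is continuous on each patch. The output of Algorithm 1 defines
$$v_h(x)=\min_{\xi\in\Xi}\phi_h(x,\xi),\qquad\phi_h(x,\xi):=\Phi_\Lambda(x;\gamma_h(\xi)). \tag{3.2}$$

#### 3.2.2. Description of Algorithm 2

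The second stage evaluates (3.2) approximately at the vertices, and so defines $u_h\in W_h$. Let $A_Q=DX_h(\xi_Q)$, a $d\times d$ matrix, and let $\Pi_Q$ be the Euclidean projection onto $Q$. A cell is *regular* if $r=2$ or $(\det A_Q)^2\ge h$.

> **Algorithm 2** (Local minimization).
>
> 1. For each interior vertex $x$, form the list $L(x)=\{Q:\ |x-X_h(\xi_Q)|\le\kappa h\}$.
> 2. If all cells of $L(x)$ are regular, then in each of them start from $\xi^0=\xi_Q$ and perform $r-2$ steps of
> $$\xi^{n+1}=\Pi_Q\big(\xi^n+A_Q^{-1}(x-X_h(\xi^n))\big). \tag{3.3}$$
> Let $u_h(x)$ be the least of the values $\phi_h(x,\xi^{r-2})$.
> 3. Otherwise call $x$ *exceptional*. By successive comparisons, find a cell $Q\in L(x)$ for which $\min_Q\phi_h(x,\cdot)$ is least. Compute this minimum to accuracy $h^r$ by bisection in $[-1,M+1]$, and call the result $u_h(x)$.

Step 3 uses the tests "$\min_Q\phi_h\le\min_{Q'}\phi_h$" and "$\min_Q\phi_h\le t$". Each is a first-order formula in $h$, $t$, and the coefficients of at most two polynomials of degree at most $2r$. Its form depends only on $d$ and $r$. By the Tarski-Seidenberg theorem [4, Ch. 2], it is equivalent to a fixed Boolean combination of polynomial inequalities in these quantities. Each test therefore costs $\mathcal O(1)$ operations.

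## 4. Convergence analysis

### 4.1. Analysis of the exact characteristics

We first show that $u$ is the lower envelope of the paraboloids carried by the exact characteristics. The *defects* of a curve $\gamma(s)$ are
$$e_X=X'-H_q(\gamma),\qquad e_P=P'+H_x(\gamma)+H_z(\gamma)P,\qquad e_Z=Z'-P\cdot X'+H(\gamma).$$
They vanish for solutions of (3.1).

LEMMA 4.1. *There is $c_0>0$ with the following property. Let $\gamma(s)$ and $\lambda(s)$ be differentiable at $s$, possibly on one side only, and set $\zeta=x-X$. If $|P|\le R+1$, $|\lambda|\ge1$, and $|\lambda\zeta|\le2R+2$, then $\Phi=\Phi_{\lambda(s)}(x;\gamma(s))$ satisfies*
$$\partial_s\Phi+H(x,\Phi,D\Phi)=e_Z+(e_P-\lambda e_X)\cdot\zeta+\tfrac12\lambda'|\zeta|^2+\rho, \tag{4.1}$$
*where $-c_0|\lambda||\zeta|^2\le\rho\le c_0\lambda^2|\zeta|^2$.*

*Proof.* Differentiation gives (4.1) with
$$\rho=H(x,\Phi,P+\lambda\zeta)-H(\gamma)-(H_x+H_zP+\lambda H_q)(\gamma)\cdot\zeta.$$
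We have $\Phi-Z=P\cdot\zeta+\frac\lambda2|\zeta|^2$, so $|\Phi-Z|\le(2R+2)|\zeta|$. The upper bound is Taylor's formula. For the lower bound, convexity gives
$$H(x,\Phi,P+\lambda\zeta)\ge H(x,\Phi,P)+\lambda\zeta\cdot H_q(x,\Phi,P).$$
Now expand $H(x,\Phi,P)$ to first order at $\gamma$, and use $|H_q(x,\Phi,P)-H_q(\gamma)|\le c|\zeta|$. $\square$

LEMMA 4.2. *Let $w$ be a bounded Lipschitz subsolution in $\mathbb R^d$. On $[s_0,s_1]$, let $\gamma$ solve (3.1) with $H(\gamma)=0$, and let $\lambda'=2c_0|\lambda|$ with $|\lambda|\ge1$. Write $\Phi(s)=\Phi_{\lambda(s)}(\cdot\,;\gamma(s))$.*

*(i) If $\lambda>0$ and $w\le\Phi(s_0)$, then $w\le\Phi(s_1)$.*

*(ii) If $\lambda<0$ and $w\ge\Phi(s_1)$, then $w\ge\Phi(s_0)$.*

*Proof.* Let $\ell(s)$ be the maximum of $w-\Phi(s)$ over $\mathbb R^d$ in case (i), and its minimum in case (ii). It is attained at some point $x_s$. The function $\ell$ is Lipschitz, and $\ell'=-\partial_s\Phi(x_s)$ wherever $\ell'$ exists.

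By (2.6), $H(x_s,w(x_s),D\Phi)\le0$. Hence $|D\Phi(x_s)|<R$ and $|\lambda\zeta|\le2R$. Lemma 4.1 and the choice of $\lambda'$ give
$$\ell'\le H(x_s,\Phi,D\Phi)\le H(x_s,w(x_s),D\Phi)+c|\ell|\le c|\ell|.$$
By Gronwall's lemma, $\ell(s_0)\le0$ implies $\ell(s_1)\le0$, and $\ell(s_0)<0$ implies $\ell(s_1)<0$. These are (i) and (ii). $\square$

LEMMA 4.3. *There is $\lambda_0\ge1$ such that every subsolution $w\in\mathcal C^0(\overline\Omega)$ vanishing on $\partial\Omega$ extends to a bounded $R$-Lipschitz subsolution $\bar w$ in $\mathbb R^d$ with*
$$\bar w\le\Phi_{\lambda_0}(\cdot\,;\gamma(y,0))\qquad\text{for all }y\in\partial\Omega.$$

*Proof.* Near $\partial\Omega$, let $\delta$ be the signed distance, positive in $\Omega$, and extend $m$ and $\nu$ as constants along the normals. Let $m_0=\min m$ and $U=m\delta+A\delta^2$. Then $U\in\mathcal C^2$ and $DU=(m+2A\delta)\nu+\delta Dm$.

Suppose that $-m_0/(2A)\le\delta\le R/A$ and $|z|\le R|\delta|$. Let $y$ be the projection of $x$ on $\partial\Omega$. Then $H(x,z,DU)$ differs from $H(y,0,(m+2A\delta)\nu)$ by at most $c|\delta|$, with $c$ independent of $A$. By (2.5),
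$$\delta\,H(x,z,DU)\ge(2A\mu/R-c)\,\delta^2. \tag{4.2}$$
Fix $A$ so large that the coefficient is positive.

We have $|w|\le R\delta$ in $\Omega$, so $w\le U$ where $\delta=0$ or $\delta=R/A$. By (2.6) and (4.2), $w-U$ has no local maximum in between. Thus $w\le U$ on this strip.

For $-m_0/(2A)\le\delta<0$ we have $R\delta\le U\le m_0\delta/2$, so $U$ is a subsolution there by (4.2). Set $\bar w=\max(U,-m_0^2/(8A))$ on this outer strip, and $\bar w=-m_0^2/(8A)$ beyond it. Then $\bar w$ is Lipschitz and satisfies $H\le0$ a.e., so it is $R$-Lipschitz.

Moreover $\bar w\le U$ in a fixed neighborhood of $\partial\Omega$, with $U(y)=0$ and $DU(y)=m(y)\nu(y)$. For large $\lambda_0$, the claim follows from Taylor's formula near $y$, and from $\bar w(x)\le R|x-y|$ away from $y$. $\square$

LEMMA 4.4. *Let $\Lambda\ge\lambda_0e^{2c_0T}+2$, let $u$ solve (2.1), and let $x\in\overline\Omega$.*

*(i) For every $w$ as in Lemma 4.3 and every $(y,s)\in\partial\Omega\times[0,T]$,*
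$$\Phi_\Lambda(x;\gamma(y,s))\ge w(x)+|x-X(y,s)|^2.$$

*(ii) There is $(y,s)\in\partial\Omega\times[0,T]$ with $X(y,s)=x$ and $Z(y,s)=u(x)$.*

*Consequently $u$ is unique, it is the largest subsolution vanishing on $\partial\Omega$, and it coincides on $\overline\Omega$ with $\tilde u:=\min_{y,s}\Phi_\Lambda(\cdot\,;\gamma(y,s))$.*

*Proof.* Item (i) follows from Lemmas 4.3 and 4.2(i). By compactness, it suffices to prove (ii) for a dense set of points.

Step 1. Given $\bar x\in\Omega$ and a large $\lambda_1$, let $x_0$ minimize $\bar u+\frac{\lambda_1}2|\cdot-\bar x|^2$. Then $|x_0-\bar x|\le2R/\lambda_1$, so these points are dense in $\Omega$. We have
$$\bar u\ge\Phi_{-\lambda_1}(\cdot\,;\gamma_0),\qquad\gamma_0=(x_0,u(x_0),\lambda_1(\bar x-x_0)),$$
with equality at $x_0$. The supersolution property and (2.6) give $H(\gamma_0)=0$.

Let $\gamma(s)$, $s\in[-T,0]$, solve (3.1) with $\gamma(0)=\gamma_0$. By Lemma 4.2(ii), $\bar u\ge\Phi_{-\lambda_2}(\cdot\,;\gamma(s))$ for all such $s$, where $\lambda_2=\lambda_1e^{2c_0T}$.

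Step 2. Let $\ell(s)$ be the minimum of $\bar u-\Phi_{-\lambda_2-2}(\cdot\,;\gamma(s))$, attained at $x_s$. Then $\ell(0)=0$ and $\ell(s)\ge|x_s-X(s)|^2$.

Suppose that $\ell(s_1)=0$ and $X(s_1)\in\Omega$. For $s$ near $s_1$ we have $x_s\in\Omega$, and hence $H(x_s,u(x_s),D\Phi)=0$ as in Step 1. Lemma 4.1 gives
$$|\ell'|\le c\,\ell+c|x_s-X(s)|^2\le c\,\ell\quad\text{a.e.},$$
so $\ell=0$ near $s_1$. Therefore, going backward from $s=0$, we have $\ell=0$ and $u(X(s))=Z(s)$ as long as $X(s)$ stays in $\Omega$.

Step 3. Since $Z(s)\le M+\mu s$ for $s\le0$, and $u\ge0$, the curve reaches a point $y\in\partial\Omega$ at some time $-s_*\ge-M/\mu$, with $Z(-s_*)=0$. At $y$, the function $\bar u$ is touched from below by a paraboloid of slope $P(-s_*)$. By Lemma 4.3 it is touched from above by one of slope $m(y)\nu(y)$. The slopes must agree, so $\gamma(-s_*)=\gamma(y,0)$ and $\gamma_0=\gamma(y,s_*)$. $\square$

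### 4.2. Initialization

From now on $h$ is small enough. The last estimate of the next lemma gains one order over the error of the rays.

LEMMA 4.5. *The coefficients of the polynomials $\Gamma^j$ are bounded independently of $h$, $j$, and the patch. The defects of $s\mapsto\gamma_h(\eta,s)$ satisfy*
$$|e_X|+|e_P|\le ch^{r-1},\qquad|e_Z|\le ch^r. \tag{4.3}$$
*Moreover, on $\Xi$,*
$$|\gamma_h-\gamma|\le ch^{r-1},\qquad|Z_h-Z-P\cdot(X_h-X)|\le ch^r. \tag{4.4}$$

*Proof.* Since $\gamma(y(\cdot),0)\in\mathcal C^r$, the polynomial $G^0$ approximates it to within $ch^r$ on the patch and has bounded coefficients. We argue by induction on $j$. Assume that the $P$-component of $G^i(0)$ has norm at most $R+1$ for all $i\le j$. The constants below do not depend on $j$.

Step 1. Let $i\le j$. By (2.2), the polynomials $H^i$ and $V^i$ have bounded coefficients when expanded about $G^i(0)$. At distance $\mathcal O(h)$ from this point,
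$$|H-H^i|+h|D(H-H^i)|\le ch^r. \tag{4.5}$$
Write $G^i=\sum_\alpha g^i_\alpha\eta^\alpha$. For $l\ge1$, the coefficient of $\sigma^l$ in the flow of $V^i$ is a polynomial $F_l$ of the initial point, again with bounded coefficients about $g_0^i$. For $\alpha\ne0$, the coefficient of $\eta^\alpha$ in $F_l(G^i(\eta))$ equals $DF_l(g^i_0)g^i_\alpha$ plus a polynomial in the $g^i_\beta$ with $0<|\beta|<|\alpha|$.

Thus $|g_0^{i+1}-g_0^i|\le ch$. Once the $g^i_\beta$ with $|\beta|<|\alpha|$ are known to be bounded, we also have
$$|g^{i+1}_\alpha-g^i_\alpha|\le ch(1+|g^i_\alpha|).$$
The discrete Gronwall lemma and induction on $|\alpha|$ bound all the coefficients of $G^i$ and $\Gamma^i$.

Step 2. The polynomial $\partial_\sigma\Gamma^i-V^i(\Gamma^i)$ has bounded degree, bounded coefficients, and no term of degree less than $r$. It is therefore $\mathcal O(h^r)$ on the cell, and so are the three defects relative to $H^i$. Now (4.3) follows from (4.5), because $e_Z$ involves $H$ but none of its derivatives.

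In particular $|\partial_s\gamma_h-V(\gamma_h)|\le ch^{r-1}$. Gronwall's lemma gives the first bound of (4.4) for $s\le(j+1)h$. Since $|P|<R$, this closes the induction.

Step 3. Let $\theta=Z_h-Z-P\cdot(X_h-X)$, so that $\theta=\mathcal O(h^r)$ at $s=0$. From (3.1) and the definition of $e_Z$,
$$\theta'=(P_h-P)\cdot X_h'-\big(H(\gamma_h)-H(\gamma)\big)+(H_x+H_zP)(\gamma)\cdot(X_h-X)+e_Z.$$
Insert $X_h'=H_q(\gamma)+\mathcal O(h^{r-1})$ and expand $H(\gamma_h)$ to first order at $\gamma$. The terms in $H_q$ and $H_x$ cancel, which leaves
$$\theta'=-H_z(\gamma)\theta+\mathcal O(h^{2r-2}+h^r).$$
Since $2r-2\ge r$, Gronwall's lemma concludes the proof. $\square$

For $x\in\overline\Omega$, let $\xi_*=\xi_*(x)\in\Xi$ be a parameter with $X(\xi_*)=x$ and $Z(\xi_*)=u(x)$. It exists by Lemma 4.4(ii).

LEMMA 4.6. *For every $x\in\overline\Omega$,*
$$\phi_h(x,\xi)\ge u(x)+\tfrac12|x-X(\xi)|^2-ch^r\qquad\text{for all }\xi\in\Xi, \tag{4.6}$$
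$$\phi_h(x,\xi)\le u(x)+c\big(h^r+|\xi-\xi_*|^2\big)\qquad\text{for all }\xi\text{ in the patch of }\xi_*. \tag{4.7}$$

*Proof.* Let $\zeta=x-X(\xi)$, $a=X_h-X$, and $b=P_h-P$. With $\theta$ as above,
$$\phi_h(x,\xi)-\Phi_\Lambda(x;\gamma(\xi))=\theta+(b-\Lambda a)\cdot\zeta-a\cdot b+\tfrac\Lambda2|a|^2.$$
By (4.4) and Young's inequality, the right-hand side has modulus at most $ch^r+\frac12|\zeta|^2$. Lemma 4.4(i) then gives (4.6).

Next, $\partial_sZ=P\cdot\partial_sX$. The quantity $\partial_\eta Z-P\cdot\partial_\eta X$ vanishes at $s=0$, and by (3.1) its $s$-derivative is $-H_z$ times itself. So it vanishes identically. It follows that
$$D_\xi\,\Phi_\Lambda(x;\gamma(\xi))=(D_\xi P-\Lambda D_\xi X)^{\mathsf T}\zeta.$$
Since $|\zeta|\le c|\xi-\xi_*|$, integration from $\xi_*$ gives $\Phi_\Lambda(x;\gamma(\xi))\le u(x)+c|\xi-\xi_*|^2$. This proves (4.7). $\square$

### 4.3. Local minimization

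LEMMA 4.7. *If $\kappa$ is large enough, independently of $h$, then Algorithm 2 takes $\mathcal O(N)$ operations and $|u_h(x)-u(x)|\le ch^r$ at every vertex $x$.*

*Proof.* Step 1 (accuracy). By (4.6), every value of $\phi_h(x,\cdot)$ is at least $u(x)-ch^r$. Let $Q$ be a cell containing $\xi_*$. Lemma 4.5 gives $|x-X_h(\xi_*)|\le ch^{r-1}$ and $|x-X_h(\xi_Q)|\le ch$. We take $\kappa$ larger than the latter constant, so that $Q\in L(x)$. If $x$ is exceptional, the claim follows from (4.7) with $\xi=\xi_*$.

Otherwise it is enough, by (4.7), to show that $|\xi^{r-2}-\xi_*|\le ch^{r/2}$ in $Q$. This is clear for $r=2$. For $r\ge3$ we have $|A_Q^{-1}|\le ch^{-1/2}$, and $|DX_h-A_Q|\le ch$ on $Q$. The projection $\Pi_Q$ is nonexpansive and fixes $\xi_*$, so (3.3) gives
$$|\xi^{n+1}-\xi_*|\le ch^{1/2}|\xi^n-\xi_*|+ch^{r-3/2}.$$
Starting from $|\xi^0-\xi_*|\le ch$, we obtain $|\xi^{r-2}-\xi_*|\le c(h^{r/2}+h^{r-3/2})\le ch^{r/2}$.

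Step 2 (the lists). A ball of radius $\kappa h$ contains a bounded number of vertices. Each cell therefore belongs to a bounded number of lists, and $\sum_x\#L(x)=\mathcal O(N)$. The lists are built in $\mathcal O(N)$ operations after sorting the vertices into Cartesian bins of side $h$. Apart from the bisections, the work at $x$ is $\mathcal O(\#L(x))$. Each exceptional vertex needs one bisection, at cost $\mathcal O(|\log h|)$.

Step 3 (the exceptional vertices). We count these by a quantitative Sard argument, in the spirit of [25]. They occur only for $r\ge3$, and then $X$ is of class $\mathcal C^2$ in the chart variables and $s$. On a cell, $X$ and $X_h$ have bounded second derivatives and differ by $\mathcal O(h^2)$. Hence $|DX(\xi_Q)-A_Q|\le ch$. If $Q$ is not regular, it follows that $|\det DX(\xi_Q)|\le ch^{1/2}$.

Divide the parameter domain of each chart, multiplied by $[0,T]$, into $\mathcal O(\ell^{-d})$ boxes of side $\ell=h^{1/2}$. Suppose that a box $B$ contains the center $\xi_Q$ of a cell that is not regular. By Taylor's formula, $X(B)$ lies within $c\ell^2=ch$ of the parallelepiped
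$$X(\xi_Q)+DX(\xi_Q)(B-\xi_Q).$$
This parallelepiped has diameter at most $c\ell$ and volume at most $ch^{1/2}\ell^d=ch\ell^{d-1}$. Its $ch$-neighborhood therefore has volume at most $ch\ell^{d-1}$.

Consider the vertices whose lists contain a cell centered in $B$. The simplices containing them lie in such a neighborhood, so there are at most $ch^{1-d}\ell^{d-1}$ of these vertices. Summing over the boxes, we find at most $ch^{1-d}\ell^{-1}\le cNh^{1/2}$ exceptional vertices. All the bisections together cost $\mathcal O(Nh^{1/2}|\log h|)=\mathcal O(N)$. $\square$

### 4.4. The main result

THEOREM 4.8. *Let $d\ge1$ and $r\ge2$. Let $\Omega$ be a bounded $\mathcal C^{r+1}$ domain, let $H$ satisfy (2.2)–(2.4), and let the meshes be as in section 2.2. Choose $\Lambda$ and $\kappa$ as in Lemmas 4.4 and 4.7. For $h$ small enough, Algorithms 1 and 2 terminate in $\mathcal O(N)$ operations, and the following hold for the viscosity solution $u$ of (2.1).*

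*(i) The function $v_h-\frac\Lambda2|x|^2$ is concave, and*
$$\|v_h-u\|_{L^\infty(\Omega)}+\|H(\cdot,v_h,Dv_h)\|_{L^1(\Omega)}+\|D(v_h-u)\|^2_{L^2(\Omega)}\le ch^r.$$

*(ii) The functions $u_h\in W_h$ form a sequence of almost minimizers of (2.7) for every $p>1$. At all vertices $|u_h(x_i)-u(x_i)|\le ch^r$, and on $\Omega\cap\Omega_h$,*
$$\|u_h-u\|_{L^1}\le ch^2,\qquad\|u_h-u\|_{W^{1,1}}+\|u_h-u\|_{L^\infty}\le ch.$$

*Proof.* The operation count and the nodal estimate were established in section 3.2.1 and Lemma 4.7.

Step 1 (uniform error). The function $v_h-\frac\Lambda2|x|^2$ is a minimum of affine functions, hence concave. Lemma 4.6 gives $|v_h-u|\le ch^r$ on $\overline\Omega$. With (4.4), it also shows that every minimizer $\xi=(\eta,s)$ in (3.2) satisfies
$$|\zeta|\le ch^{r/2},\qquad\zeta:=x-X_h(\xi). \tag{4.8}$$
At points of differentiability, $Dv_h(x)=D_x\phi_h(x,\xi)=P_h(\xi)+\Lambda\zeta$. In particular $v_h$ is uniformly Lipschitz in $\Omega$.

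Step 2 (residual). Fix such a point $x$ and a minimizer $\xi=(\eta,s)$. Then $Z_h(\xi)\le M+ch^{r/2}$, whereas $Z(\eta,T)\ge M+1$. Hence $s<T$.

Suppose that $s>0$. The one-sided derivatives in $s$ satisfy $\partial_s^-\phi_h\le0\le\partial_s^+\phi_h$ at $\xi$. Apply Lemma 4.1 on each side, with $\lambda=\Lambda$. By (4.3) and (4.8),
$$|\partial^\pm_s\phi_h+H(x,v_h,Dv_h)|\le c\big(h^r+h^{r-1}|\zeta|+|\zeta|^2\big)\le ch^r.$$
The two signs together give $|H(x,v_h,Dv_h)|\le ch^r$.

Suppose that $s=0$. Then $(x,v_h,Dv_h)$ is within $ch^{r/2}$ of $\gamma(y(\eta),0)$, so the residual at $x$ is at most $ch^{r/2}$. Such points $x$ lie in a boundary strip of measure at most $ch^{r/2}$. Thus the $L^1$ norm of the residual is at most $ch^r$.

Step 3 (gradient). Let $\chi_n\uparrow1$ be nonnegative Lipschitz cutoffs, compactly supported in $\Omega$, with $\|D\chi_n\|_{L^1}\le c$. The measures $d\Lambda-\Delta u$ and $d\Lambda-\Delta v_h$ are nonnegative. Testing them with $\chi_n$ shows that their masses in $\Omega$ are uniformly bounded. For $w=v_h-u$ we obtain
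$$\int\chi_n|Dw|^2=-\langle\Delta w,\chi_nw\rangle-\int w\,D\chi_n\cdot Dw\le c\|w\|_{L^\infty(\Omega)}.$$
This completes the proof of (i).

Step 4 (error of $u_h$). The function $f=\tilde u-\frac\Lambda2|x|^2$ is concave and Lipschitz on $\mathbb R^d$. With $\varrho=\sqrt d\,h$ and the canonical basis $(e_j)$, set
$$\omega(x)=\sum_{j=1}^d\big(2f(x)-f(x+\varrho e_j)-f(x-\varrho e_j)\big).$$
Then $0\le\omega\le ch$. Over a fixed box containing $\Omega_h$, the integral of each term telescopes along $e_j$, so $\int\omega\le ch^2$.

Let $x$ be an interior point of a simplex $K$ at which $f$ is differentiable. The function $y\mapsto f(x)+Df(x)\cdot(y-x)-f(y)$ is convex and nonnegative. It is at most $\omega(x)$ at the points $x\pm\varrho e_j$, and hence on their convex hull, which contains $K$. Therefore $u_h$ differs from the tangent plane of $\tilde u$ at $x$ by at most $\omega(x)+ch^2$ at the vertices of $K$. Both functions are affine on $K$, so
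$$|u_h-\tilde u|(x)+h|Du_h-D\tilde u|(x)\le c(\omega(x)+h^2).$$
This gives the error estimates in (ii) and a uniform bound on $Du_h$. Since $H(x,u,Du)=0$ a.e. in $\Omega$ and $|\Omega_h\setminus\Omega|\le ch$, it also gives
$$\int_{\Omega_h}|H(x,u_h,Du_h)|\le ch.$$

Step 5 (entropy). At an interior vertex $x_i$, semiconcavity provides a vector $q$ such that $\tilde u(x)\le\tilde u(x_i)+q\cdot(x-x_i)+\frac\Lambda2|x-x_i|^2$. By the nodal estimate,
$$u_h(x)\le u_h(x_i)+q\cdot(x-x_i)+ch^2$$
at the neighboring vertices, and therefore on all simplices containing $x_i$. These simplices cover the ball of radius $c_mh$ about $x_i$. Hence $\partial_eu_h(x_i)\le q\cdot e+ch$ for every unit vector $e$, and $E_i(u_h)\le ch$. The entropy term in (2.7) is thus at most $ch^{d+1-p}Nh^p\le ch$. $\square$

## 5. Complements

### 5.1. Computational complexity

The next result uses the usual fooling argument of information-based complexity [23]. Let $\mathcal N$ be the set of $n\in\mathcal C^r(\mathbb R^d)$ such that $n-1$ and its derivatives of order at most $r$ are bounded by $\frac12$. The Hamiltonians $H=|q|^2-n(x)^2$, $n\in\mathcal N$, satisfy (2.2)–(2.4) with common constants.

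PROPOSITION 5.1. *Consider a deterministic algorithm that uses at most $N$ values of $H$, possibly chosen adaptively, and returns a Lipschitz function $v$. Then*
$$\sup_{n\in\mathcal N}\|v-u\|_{L^\infty(\Omega)}\ge cN^{-r/d},\qquad\sup_{n\in\mathcal N}\|H(\cdot,v,Dv)\|_{L^1(\Omega)}\ge cN^{-r/d},$$
*where $c>0$ depends only on $\Omega$ and $r$.*

*Proof.* Run the algorithm with $n_0=1$, whose solution is $u_0=\operatorname{dist}(\cdot,\partial\Omega)$. Fix a tubular strip $\{y+t\nu(y):0\le t\le t_0\}$ on which $u_0=t$. It contains $2N$ disjoint cubes of side $\ell=cN^{-1/d}$, and at least $N$ of them contain no sampled point $x$.

In each of these cubes, subtract from $n_0$ a rescaled smooth nonnegative bump of height $c\ell^r$. This gives $n_1\in\mathcal N$ with $\int(n_0-n_1)\ge c\ell^r$. The algorithm returns the same $v$ for $n_0$ and $n_1$. The two residuals differ by $n_0^2-n_1^2$, which proves the second bound.

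The solution $u_1$ for $n_1$ satisfies $|Du_1|\le n_1$. Hence
$$(u_0-u_1)(y+t_0\nu(y))\ge\int_0^{t_0}(n_0-n_1)(y+t\nu(y))\,dt.$$
Integration over $y\in\partial\Omega$ gives $\|u_0-u_1\|_{L^\infty}\ge c\ell^r$, and the first bound follows. $\square$

### 5.2. Effect of the entropy

Theorem 4.8 estimates the error of $u_h$ directly. We now check that (2.7) also forces the convergence of every other sequence of almost minimizers. The second step is a discrete Alexandrov argument, as in [16].

PROPOSITION 5.2. *In the setting of section 2, assume that $p>d$ and that $H$ is nondecreasing in $z$. Then every sequence of almost minimizers $w_h$, extended by zero, converges to $u$ in $L^1(\Omega)$.*

*Proof.* Step 1. By (2.5), $\|(|Dw_h|-R)_+\|_{L^1}\le ch$. Every subsequence thus has a further subsequence converging in $L^1(\mathbb R^d)$ to an $R$-Lipschitz function $w$ that vanishes outside $\Omega$.

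Let $q_h=Dw_h\mathbf 1_{\{|Dw_h|\le R+1\}}$. Then $q_h\rightharpoonup Dw$ in $L^2$, and
$$\int H(x,w,q_h)_+\le J(w_h)+c\|w-w_h\|_{L^1}\to0.$$
By convexity, $w$ is a subsolution. Lemma 4.4 gives $w\le u$.

Step 2. Extend $u$ by zero, which preserves $H\le0$ a.e., and fix $\epsilon\in(0,1)$. By Jensen's inequality, a sufficiently fine mollification $u^\epsilon$ satisfies $|u^\epsilon-u|\le\epsilon$ and $H(x,u,Du^\epsilon)\le\epsilon\mu/2$. Set $\psi=(1-\epsilon)u^\epsilon-3\epsilon$. Then $\psi\le u-2\epsilon$, and convexity gives $H(x,u,D\psi)\le-\epsilon\mu/2$. By monotonicity there is $\tau>0$, with $\tau\operatorname{diam}\Omega\le\epsilon$, such that
$$H(x,z,q)\le-\epsilon\mu/4\qquad\text{if }z\le u(x)\text{ and }|q-D\psi(x)|\le2\tau. \tag{5.1}$$
Constants may now depend on $\epsilon$.

Suppose that $w_h<\psi$ at some vertex. For each $|q|\le\tau$, select a vertex $x_i$ that minimizes $w_h-\psi-q\cdot x$. There $w_h<\psi+\epsilon\le u-\epsilon$, so $x_i$ is an interior vertex. Minimality gives $\partial_ew_h(x_i)\ge(D\psi(x_i)+q)\cdot e-ch$ for all unit vectors $e$. Applying this to $-e$ as well, and writing $E_i=E_i(w_h)$, we get
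$$|\partial_ew_h(x_i)-(D\psi(x_i)+q)\cdot e|\le E_i+ch. \tag{5.2}$$
The vectors $q$ that select $x_i$ therefore form a set of diameter at most $2(E_i+ch)$.

Let $I$ be the set of selected vertices. The bound $J(w_h)\le ch$ implies $\sum_ih^{d-p}E_i^p\le c$. Hölder's inequality then gives
$$\tau^d\le c\sum_{i\in I}(E_i+h)^d\le c\,(h^d\,\#I)^{1-d/p}.$$
So the simplices containing a vertex of $I$ have total volume bounded away from zero.

We also have $E_i\le ch^{1-d/p}\to0$. By (5.2) and shape regularity, (5.1) applies to $(w_h,Dw_h)$ on all these simplices when $h$ is small. This contradicts $J(w_h)\to0$. Hence $w_h\ge\psi$ at all vertices for small $h$, and $w\ge\psi$ in $\Omega$. Letting $\epsilon\to0$ gives $w=u$. $\square$

### 5.3. Lipschitz data in one dimension

In [13], $F$ and $g$ need only be locally Lipschitz, which (2.2) excludes. For completeness we treat that case by the one-dimensional fast marching construction recalled in [13, Rem. 3.1]. As in [13], scalar roots of $H$ are given unit cost in this subsection.

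Let $\Omega=(0,1)$. Assume (2.3)–(2.4), and replace (2.2) by the assumption that $H$ is Lipschitz on $\mathbb R\times\mathbb R\times B$ for every bounded $B$. By (2.5), the roots $k^-<0<k^+$ of $H(x,z,\cdot)$ are Lipschitz in $(x,z)$, with $c\le|k^\pm|\le R$. Let $f$ and $b$ solve
$$f'=k^+(x,f),\quad f(0)=0,\qquad b'=k^-(x,b),\quad b(1)=0.$$
Then $u=\min(f,b)$ has a single concave kink and is a viscosity solution.

PROPOSITION 5.3. *Under these assumptions, let $f_h$ and $b_h$ be the Euler polygons of $f$ and $b$ on a quasi-uniform mesh, and let $u_h\in W_h$ interpolate $\min(f_h,b_h)$. Then $u_h$ costs $\mathcal O(N)$ operations, $J(u_h)\le ch$ for every $p>1$, and $\|u_h-u\|_{W^{1,1}}\le ch$.*

*Proof.* The polygons approximate $f$ and $b$ to within $ch$ in $W^{1,\infty}$, and their slopes jump by at most $ch$. Since $(f_h-b_h)'\ge c$, they cross in one cell, at distance $\mathcal O(h)$ from the kink of $u$. To the left of this cell $u_h=f_h$, and to the right $u_h=b_h$. On the cell itself $b_h'\le u_h'\le f_h'$. Thus $E_i(u_h)\le ch$ at all vertices. The residual and $u_h'-u'$ are bounded, and they are $\mathcal O(h)$ outside a set of length $\mathcal O(h)$. $\square$

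Under the hypotheses (4.1)–(4.6) of [13], Lemma 4.1(ii) there keeps $g-f$ and $g-b$ bounded away from zero, so the truncation of Remark 2.1 applies. Proposition 5.3 thus covers all the problems of [13, Thm. 4.6], with a rate and without the mesh or growth condition (4.7) of that paper.

## 6. Conclusions

For $\mathcal C^r$ convex Hamiltonians satisfying (2.4) on $\mathcal C^{r+1}$ domains, almost minimizers of (2.7) can be computed in linear time in any dimension. The same work gives the viscosity solution and a small $L^1$ residual at the best order that the smoothness of the data allows.

The result has limits. The constants grow rapidly with $d$, $r$, and $T$. The exact tests used at exceptional vertices are a theoretical device, and we report no computations. The order $r$ concerns $v_h$, which is not a finite element function, and the nodal values of $u_h$. Finally, (2.4) excludes solutions along which $H(x,u,0)$ vanishes, such as the borderline examples in section 5 of [13]. Characteristics may then need unbounded time to reach the boundary, and our proof does not apply.

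## REFERENCES

[1] M. Akian and S. Liu, *Convergence and error estimates of a semi-Lagrangian scheme for the minimum time problem*, arXiv:2407.06969, 2024.

[2] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations*, Birkhäuser, 1997.

[3] E.N. Barron and R. Jensen, *Semicontinuous viscosity solutions for Hamilton-Jacobi equations with convex Hamiltonians*, Comm. Partial Differential Equations, 15, 1713–1742, 1990.

[4] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[5] M. Berz and K. Makino, *Verified integration of ODEs and flows using differential algebraic methods on high-order Taylor models*, Reliab. Comput., 4, 361–369, 1998.

[6] O. Bokanowski, C. Esteve-Yagüe and R. Tsai, *Solving Hamilton-Jacobi equations by residual minimization of monotone finite-difference discretizations*, arXiv:2601.21764, 2026.

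[7] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control*, Birkhäuser, 2004.

[8] P. Choné and H. Le Meur, *Non-convergence result for conformal approximation of variational problems subject to a convexity constraint*, Numer. Funct. Anal. Optim., 22, 529–547, 2001.

[9] B. Engquist and O. Runborg, *Computational high frequency wave propagation*, Acta Numer., 12, 181–266, 2003.

[10] S. Gaubert, W. McEneaney and Z. Qu, *Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms*, Proc. 50th IEEE Conference on Decision and Control, 2011.

[11] J.-L. Guermond and B. Popov, *$L^1$-minimization methods for Hamilton-Jacobi equations: the one-dimensional case*, Numer. Math., 109, 269–284, 2008.

[12] J.-L. Guermond and B. Popov, *$L^1$-approximation of stationary Hamilton-Jacobi equations*, SIAM J. Numer. Anal., 47(1), 339–362, 2008.

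[13] J.-L. Guermond and B. Popov, *An optimal $L^1$-minimization algorithm for stationary Hamilton-Jacobi equations*, Commun. Math. Sci., 7(1), 211–238, 2009.

[14] H. Ishii, *Perron's method for Hamilton-Jacobi equations*, Duke Math. J., 55, 369–384, 1987.

[15] K. Kunisch and D. Vásquez-Varas, *Structure preserving approximation of semiconcave functions*, arXiv:2602.07770, 2026.

[16] H.-J. Kuo and N.S. Trudinger, *Linear elliptic difference inequalities with random coefficients*, Math. Comp., 55, 37–53, 1990.

[17] J.E. Lavery, *Solution of steady-state one-dimensional conservation laws by mathematical programming*, SIAM J. Numer. Anal., 26(5), 1081–1089, 1989.

[18] J.-M. Mirebeau and Y. Mouheb, *A narrow band method for non-causal discretizations of anisotropic eikonal equations, with adaptive width, sub- and super-solution construction, and quasi-linear complexity*, arXiv:2611.17947, 2026.

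[19] A.M. Oberman and T. Salvador, *Filtered schemes for Hamilton-Jacobi equations: a simple construction of convergent accurate difference schemes*, J. Comput. Phys., 284, 367–388, 2015.

[20] S.F. Potter and M.K. Cameron, *Jet marching methods for solving the eikonal equation*, arXiv:2009.05490, 2020.

[21] J. Ralston, *Gaussian beams and the propagation of singularities*, in Studies in Partial Differential Equations, MAA Stud. Math., 23, 206–248, 1982.

[22] J.A. Sethian, *A fast marching level set method for monotonically advancing fronts*, Proc. Nat. Acad. Sci. USA, 93(4), 1591–1595, 1996.

[23] J.F. Traub, G.W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[24] J.N. Tsitsiklis, *Efficient algorithms for globally optimal trajectories*, IEEE Trans. Automat. Control, 40, 1528–1538, 1995.

[25] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264, 495–515, 1983.

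[26] Y. Yomdin, *Semialgebraic complexity of functions*, J. Complexity, 7, 111–148, 1991.
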